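\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dc}{\mathcal{D}}

\title{A shifted contraction principle for $\tau$-risk sensitive filters:\\ convergence thresholds, breakdown and chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\tau$-risk sensitive filters, $0<\tau\le1$, update their covariance through a Riccati-like mapping that need not preserve the order of symmetric matrices. We obtain a strict contraction for Thompson's part metric by moving the vertex of the cone to a solution of the $H_\infty$ Riccati inequality. For reachable models, it follows that the filter converges exponentially whenever the classical risk sensitive filter with the same parameter $\theta$ and the same initial covariance does not break down. It also converges, from an explicit set of initial covariances, for all $\theta$ below an $H_\infty$ threshold $\theta_\tau$. No larger multiple of $\theta_\tau$ works for all reachable models, and for $\tau<1$ breakdown is certain beyond $\theta_\tau/(1-\tau)$. For $\tau=1$ and reachable, observable models, the filter is bounded and stable for every $\theta$, and converges from every initial covariance when $\theta$ lies outside an explicit bounded interval. For every $\tau\in(0,1]$ there is a two-state model on which the iteration is chaotic for some $\theta>\theta_\tau$.
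\end{abstract}

\section{Introduction}
The robust Kalman filters of Levy and Nikoukhah \cite{LN} and Zorzi \cite{Ztac} solve at each step a minimax problem over a ball of models. The ball is defined by the $\tau$-divergence, $\tau\in[0,1]$, and by a tolerance $c$. Replacing the constraint by a penalty with a fixed parameter $\theta$ gives the $\tau$-risk sensitive filters. The case $\tau=0$ is the classical risk sensitive filter \cite{Whittle}. For $\tau<1$ the filter may break down, that is, its least favorable covariance may cease to exist. We ask for which $\theta$ and which initial covariances these filters exist for all times and converge.

For $\tau=0$ the covariance obeys an $H_\infty$ Riccati equation, and monotonicity and linear matrix inequalities are available \cite{HSK,BCD}. A second approach originates in Bougerol's contraction theorem \cite{Bougerol}, see also \cite{LeeLim,GQ}. It was applied to the classical risk sensitive filter with small $\theta$ in \cite{LZ}, and to the robust filter with small $c$ in \cite{ZL}. The later papers \cite{YZ,ZY} deal with singular covariances, again under smallness assumptions.

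The case $\tau>0$ was taken up by Zorzi \cite{Z}, which is our starting point. For $0<\tau<1$, Section~6 of that paper gives no convergence theorem and remarks that the conditions obtainable by the method of \cite{LZ} are intricate. For $\tau=1$ it states convergence under an upper bound on $\theta$. The argument has a gap. The filter is written as a risk sensitive Riccati iteration with matrix parameters $\Phi_k$, and contraction is proved with the $\Phi_k$ held fixed. However, $\Phi_k$ is a function of the current covariance, so two trajectories are driven by different mappings. Controlling this feedback is the main difficulty.

Our results are the following. The model is always reachable, and $\theta_\tau$ is a threshold defined by a linear matrix inequality. As $\tau$ runs from $0$ to $1$, it moves from the threshold of the $H_\infty$ predictor to that of the $H_\infty$ filter.
\begin{enumerate}
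\item For $0<\tau\le1$, the filter converges exponentially whenever the classical filter with the same data does not break down. It also converges for every $\theta<\theta_\tau$, from an explicit set of initial covariances (Theorem~\ref{thm:main}).
\item No larger multiple of $\theta_\tau$ works for all reachable models (Section~\ref{sec:ex}). For $\tau<1$ and $\theta>\theta_0/(1-\tau)$, every trajectory breaks down (Theorem~\ref{thm:nec}). Since $\theta_0\le\theta_\tau$, on each model our range is optimal up to the factor $1/(1-\tau)$.
\item For $\tau=1$ and observable models, the filter is bounded and exponentially stable for all $\theta$. It converges from every initial covariance for $\theta$ in a range containing the one stated in \cite[Th.~6.1]{Z}, and also for all sufficiently \emph{large} $\theta$ (Theorems~\ref{thm:glob} and~\ref{thm:large}).
\item For each $0<\tau\le1$, there is an observable two-state model on which the iteration is chaotic for some $\theta>\theta_\tau$ (Theorem~\ref{thm:chaos}).
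\end{enumerate}
The method also proves global convergence of the fixed-tolerance filters on observable models, for an explicit range of small tolerances (Theorem~\ref{thm:tol}).

The idea is to measure the inverse covariance from a solution of the $H_\infty$ Riccati inequality instead of from zero. At each step the classical filter subtracts $\theta I$ from the inverse covariance, while the $\tau$-filter subtracts less. We show that the amount saved dominates, as a matrix, the effect of the feedback. The tools we borrow are the infinitesimal description of Thompson's metric \cite{Nussbaum} and the dissipation inequalities of Willems \cite{Willems}.

Section~\ref{sec:th} collects two lemmas on Thompson's metric, and Section~\ref{sec:con} establishes the contraction property. Section~\ref{sec:range} turns it into conditions on $\theta$. Arbitrary initial covariances are treated in Section~\ref{sec:glob}, examples in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes.

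\emph{Notation.} Inequalities between symmetric matrices refer to the semidefinite order, and $\sigma_n(P)$ is the smallest eigenvalue of $P\ge0$. The symbol $\|\cdot\|$ is the Euclidean or the spectral norm. The first variation of $h$ at $X$ along $H$ is $\delta h(X;H)$. We write $\pm H\le X$ for $-X\le H\le X$. By polarization, this implies
\begin{equation}\label{eq:pol}
|a^THb|\le\tfrac12(a^TXa+b^TXb)\qquad\text{for all vectors }a,b.
\end{equation}

\section{Thompson's part metric on shifted cones}\label{sec:th}
For $X,X'>0$, Thompson's part metric $d_T(X,X')=\|\log(X^{-1/2}X'X^{-1/2})\|$ is the least $d$ such that $e^{-d}X\le X'\le e^dX$. In particular, $\|X-X'\|\le K\,d_T(X,X')$ if $X,X'\le KI$. The first lemma is a version of the standard differential test for contraction \cite{Nussbaum}.

\begin{lemma}\label{lem:fin}
Let $Z,Z_+,U$ be symmetric and $\Dc=\{\Lambda: Z<\Lambda\le U\}$. Let $h$ be continuously differentiable near $\Dc$, with $h>Z_+$ on $\Dc$. Assume that for all $\Lambda\in\Dc$
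\[
\pm H\le\Lambda-Z\quad\Longrightarrow\quad\pm\delta h(\Lambda;H)\le\rho\,(h(\Lambda)-Z_+).
\]
Then $d_T(h(\Lambda)-Z_+,h(\Lambda')-Z_+)\le\rho\,d_T(\Lambda-Z,\Lambda'-Z)$ for all $\Lambda,\Lambda'\in\Dc$.
\end{lemma}
\begin{proof}
Put $X=\Lambda-Z$, $X'=\Lambda'-Z$, $d=d_T(X,X')$ and $X_t=X^{1/2}(X^{-1/2}X'X^{-1/2})^tX^{1/2}$. For $t\in[0,1]$ we have $0<X_t\le(1-t)X+tX'$, so $Z+X_t\in\Dc$. Also $\pm\dot X_t\le dX_t$. Hence $W_t=h(Z+X_t)-Z_+$ satisfies $\pm\dot W_t\le\rho d\,W_t$. Integration gives $e^{-\rho d}W_0\le W_1\le e^{\rho d}W_0$.
\end{proof}

The function $1-e^{-x}$ is not operator monotone. Nevertheless, it passes this test with room to spare.

\begin{lemma}\label{lem:exp}
Let $E(L)=I-e^{-L}$. If $\pm H\le L$, then $\pm\delta E(L;H)\le E(L)-\frac12E(L)^2$.
\end{lemma}
\begin{proof}
Duhamel's formula reads $\delta E(L;H)=\int_0^1e^{-tL}He^{-(1-t)L}dt$. By \eqref{eq:pol},
\[
\pm\delta E(L;H)\le\int_0^1Le^{-2tL}dt=\tfrac12(I-e^{-2L})=E(L)-\tfrac12E(L)^2.\qedhere
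\]
\end{proof}

\section{Contraction property of the $\tau$-risk sensitive filters}\label{sec:con}
The nominal model is
\[
x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,
\]
with $x_k\in\mathbb R^n$, normalized white Gaussian noise $v_k$, and $DD^T>0$. After the usual reduction \cite[Sec.~3]{Z} we have $BD^T=0$. \emph{Throughout the paper the resulting pair $(A,B)$ is reachable.} Put $Q=BB^T$ and $S=C^T(DD^T)^{-1}C$. Given $V_0>0$ and $\theta>0$, the $\tau$-risk sensitive filter is
\begin{align}
\hat x_{k+1}&=A\hat x_k+G_k(y_k-C\hat x_k),\qquad G_k=AV_kC^T(CV_kC^T+DD^T)^{-1},\nonumber\\
P_{k+1}&=A(V_k^{-1}+S)^{-1}A^T+Q,\label{eq:filter}\\
V_{k+1}&=\begin{cases}P_{k+1}\big(I-(1-\tau)\theta P_{k+1}\big)^{\frac1{\tau-1}},&0\le\tau<1,\\ P_{k+1}\exp(\theta P_{k+1}),&\tau=1.\end{cases}\nonumber
\end{align}
The filter \emph{breaks down} if $(1-\tau)\theta\|P_k\|\ge1$ for some $k$. We say that it \emph{converges} if it does not break down and $P_k,V_k,G_k$ tend exponentially fast to limits $P>0$, $V>0$, $G$. Note that
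\begin{equation}\label{eq:lyap}
P_{k+1}=(A-G_kC)V_k(A-G_kC)^T+Q+G_kDD^TG_k^T .
\end{equation}
Since $V>P$, convergence implies that $A-GC$ is stable.

We work with $\Lambda_k=V_k^{-1}$ and $Y_k=P_k^{-1}$, which obey
\[
Y_{k+1}=R(\Lambda_k),\qquad\Lambda_{k+1}=\psi(Y_{k+1}).
\]
Here $R(\Lambda)=[A(\Lambda+S)^{-1}A^T+Q]^{-1}$. Because $[A\;B]$ has full row rank, $R$ is defined and order preserving on all symmetric $\Lambda$ with $\Lambda+S>0$. For $Y=R(\Lambda)$ and $F=(\Lambda+S)^{-1}A^TY$,
\begin{equation}\label{eq:var}
\xi^TY\xi=\min_{Ax+Bw=\xi}\big\{x^T(\Lambda+S)x+\|w\|^2\big\},\qquad\delta R(\Lambda;H)=F^THF,
\end{equation}
and the minimum is attained at $x=F\xi$, $w=B^TY\xi$. The second mapping is $\psi(Y)=Y-\Phi(Y)$, where, with $P=Y^{-1}$,
\begin{equation}\label{eq:Phi}
\Phi(Y)=\int_0^\theta e^{-L_s}ds,\qquad L_s=\begin{cases}-\frac{\tau}{1-\tau}\log\big(I-(1-\tau)sP\big),&\tau<1,\\ sP,&\tau=1.\end{cases}
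\end{equation}
We have $L_s\ge\tau sP$. For $\tau<1$ and $Y>(1-\tau)\theta I$ we also have $e^{-L_s}\ge(1-s/\theta)^{\tau/(1-\tau)}I$. Therefore
\begin{equation}\label{eq:Phibd}
(1-\tau)\theta I\le\Phi(Y)\le\theta I,
\end{equation}
and the upper bound is strict if $\tau>0$.

Let $\bar P_0=Q$, $\bar P_{k+1}=A\bar P_k(I+S\bar P_k)^{-1}A^T+Q$ be the ordinary Riccati iteration. It is nondecreasing, and $\bar P_q>0$ for $q\ge n$. We fix $q\ge n$ and put $\sigma=\sigma_n(\bar P_q)$. Since $V_k\ge P_k$, induction gives \cite[Lemma~4.1]{Z}
\begin{equation}\label{eq:low}
\Lambda_k\le Y_k\le\bar P_q^{-1}\le\sigma^{-1}I,\qquad k>q.
\end{equation}

The next lemma is the key estimate. It bounds the variation of $\Phi$ by the gap $\theta I-\Phi$.

\begin{lemma}\label{lem:key}
Let $0\le\tau\le1$, $Y>(1-\tau)\theta I$, $P=Y^{-1}$ and $\pm H\le Y-(1-\tau)\theta I$. Then
\[
\pm\delta\Phi(Y;H)\le\theta I-\Phi(Y)-\frac12\int_0^\theta\big(I-e^{-\tau sP}\big)^2ds.
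\]
\end{lemma}
\begin{proof}
Let $T_s=I-(1-\tau)sP$ for $0\le s\le\theta$. The variation of $P$ is $\delta P=-PHP$, so $\pm\delta P\le PT_\theta\le PT_s$. The variation of $L_s$ is
\[
\delta L_s=\tau s\int_0^\infty(T_s+uI)^{-1}\,\delta P\,(T_s+uI)^{-1}du,
\]
also when $\tau=1$. The right side is order preserving in $\delta P$, and it equals $\tau sP$ for $\delta P=PT_s$. Thus $\pm\delta L_s\le\tau sP\le L_s$. Now apply Lemma~\ref{lem:exp} under the integral in $\theta I-\Phi(Y)=\int_0^\theta E(L_s)ds$. The claim follows because $E(L_s)\ge I-e^{-\tau sP}\ge0$ and these matrices commute.
\end{proof}

It is convenient to isolate the property of $\psi$ that we use.

\begin{definition}\label{def:level}
Let $\beta\ge0$. Let $\psi(Y)=Y-\Phi(Y)$ be smooth near $\{\beta I<Y\le\bar P_q^{-1}\}$, with $0<\psi(Y)\le Y$ on this set. We say that $\psi$ has \emph{level} $\phi$ and \emph{floor} $\beta$ if there is $\eta>0$ such that
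\begin{equation}\label{eq:level}
\pm\delta\psi(Y;H)\le\Delta+(\phi-\eta)I-\Phi(Y)
\end{equation}
whenever $Y\le\bar P_q^{-1}$, $Y-\Delta>\beta I$ and $\pm H\le\Delta$.
\end{definition}

Taking $H=\Delta=0$ shows that $\Phi(Y)\le(\phi-\eta)I$. By Lemma~\ref{lem:key}, for $\tau>0$ the mapping defined by \eqref{eq:Phi} has level $\theta$ and floor $(1-\tau)\theta$, with $\eta=\frac12\int_0^\theta(1-e^{-\tau s\sigma})^2ds$.

The vertices of our cones come from the dissipation inequality at level $\phi$,
\begin{equation}\label{eq:lmi}
(Ax+Bw)^TM_+(Ax+Bw)\le x^T(M-\phi I+S)x+\|w\|^2\qquad\text{for all }x,w.
\end{equation}
This is a linear matrix inequality in the symmetric matrices $M,M_+$. If it holds with $M_+=M$, we call $M$ a \emph{solution at level $\phi$}. Define
\[
\Dc(M)=\{\Lambda:M-\phi I<\Lambda\le\bar P_q^{-1}\},\qquad d_M(\Lambda,\Lambda')=d_T(\Lambda-M+\phi I,\Lambda'-M+\phi I).
\]

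\begin{proposition}\label{prop:con}
Let $\psi$ have level $\phi$ and floor $\beta$, and let \eqref{eq:lmi} hold with $M_+>\beta I$. Put $K=\sigma^{-1}+\phi$ and $\rho=1-\eta/K$. Then $h=\psi\circ R$ maps $\Dc(M)$ into $\Dc(M_+)$, and on $\Dc(M)$
\[
\eta I\le h(\Lambda)-M_++\phi I\le KI,\qquad d_{M_+}(h(\Lambda),h(\Lambda'))\le\rho\,d_M(\Lambda,\Lambda').
\]
\end{proposition}
\begin{proof}
Let $\Lambda\in\Dc(M)$ and $X=\Lambda-M+\phi I$. Setting $w=0$ in \eqref{eq:lmi} gives $M-\phi I+S\ge0$, so $\Lambda+S>0$. Hence $Y=R(\Lambda)$ is defined, and $Y\le\bar P_{q+1}^{-1}\le\bar P_q^{-1}$. Evaluating \eqref{eq:lmi} at the minimizer in \eqref{eq:var}, we find
\[
\Delta:=Y-M_+\ge F^TXF\ge0.
\]
The matrix $X_+=h(\Lambda)-M_++\phi I$ equals $\Delta+\phi I-\Phi(Y)$, and so $\eta I\le X_+\le KI$. Together with $h(\Lambda)\le Y$, this gives $h(\Lambda)\in\Dc(M_+)$. If $\pm H\le X$, then $\pm F^THF\le\Delta$, and \eqref{eq:level} yields
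\[
\pm\delta h(\Lambda;H)=\pm\delta\psi(Y;F^THF)\le X_+-\eta I\le\rho X_+.
\]
Lemma~\ref{lem:fin} completes the proof.
\end{proof}

Suppose now that $M_k>\beta I$ and that each pair $(M_k,M_{k+1})$ satisfies \eqref{eq:lmi}. Then any two trajectories with $\Lambda_{k_0},\Lambda'_{k_0}\in\Dc(M_{k_0})$ obey
\begin{equation}\label{eq:forget}
\|\Lambda_k-\Lambda_k'\|\le K\log(K/\eta)\,\rho^{\,k-k_0-1},\qquad k>k_0.
\end{equation}

\section{Characterization of the range of the risk sensitivity parameter}\label{sec:range}
For $0\le\tau\le1$ define, with $\sup\emptyset=0$,
\[
\theta_\tau=\sup\{\theta>0:\text{there is a solution }M>(1-\tau)\theta I\text{ at level }\theta\}.
\]
A matrix that qualifies for $\theta$ also qualifies for all smaller values, so $\theta_\tau$ can be computed by bisection. Clearly $\theta_\tau$ is nondecreasing in $\tau$.

\begin{remark}
With $M=X+(1-\tau)\theta I$ and $\xi=Ax+Bw$, the condition reads $X>0$ and
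\[
\xi^TX\xi-x^TXx+\theta\big[(1-\tau)\|\xi\|^2+\tau\|x\|^2\big]\le x^TSx+\|w\|^2.
\]
This is the nonstrict form of the usual solvability condition \cite{HSK,GA} for estimating $(\sqrt{1-\tau}\,x_{k+1},\sqrt\tau\,x_k)$ from $y_0,\dots,y_k$ with $H_\infty$ attenuation $\theta^{-1/2}$. So $\theta_0$ and $\theta_1$ are the thresholds of the $H_\infty$ predictor and of the $H_\infty$ filter. The proofs do not use this interpretation.
\end{remark}

A \emph{certificate} for $V_0$ is a sequence $(M_k)_{k\ge0}$ such that each pair $(M_k,M_{k+1})$ satisfies \eqref{eq:lmi} at level $\theta$, and, for some $\varepsilon>0$ and all $k$,
\[
M_k\ge\big((1-\tau)\theta+\varepsilon\big)I,\qquad V_0^{-1}\ge M_0-\theta I.
\]

\begin{theorem}\label{thm:main}
Let $(A,B)$ be reachable, $0<\tau\le1$ and $\theta>0$. The filter \eqref{eq:filter} converges from every $V_0>0$ that has a certificate. The limit is the same for all such $V_0$, and $A-GC$ is stable. In particular, this applies in each of the following cases:
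\begin{enumerate}
\item[(i)] the classical filter $(\tau=0)$ with the same $\theta$ and $V_0$ does not break down;
\item[(ii)] $\theta<\theta_\tau$ and $V_0^{-1}\ge M-\theta I$, where $M>(1-\tau)\theta I$ is any solution at level $\theta$. This includes all sufficiently small $V_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $\Lambda_k>0$ and $\Lambda_k\ge M_k-\theta I$, as holds for $k=0$. By \eqref{eq:var} and \eqref{eq:lmi}, $Y_{k+1}\ge M_{k+1}$. So there is no breakdown at step $k+1$, and $\Lambda_{k+1}>M_{k+1}-\theta I$ by \eqref{eq:Phibd}. By induction and \eqref{eq:low}, $\Lambda_k\in\Dc(M_k)$ for all $k>q$.

Let $V_0$ and $V_0'$ have certificates, possibly different ones. The trajectory starting at $\Lambda_0+\Lambda_0'$ admits both of them. Applying \eqref{eq:forget} twice, we obtain
\[
\|\Lambda_k-\Lambda_k'\|\le2K\log(K/\eta)\,\rho^{\,k-q-2},\qquad k>q+1.
\]
We may take $V_0'=V_1$, with the shifted certificate. Hence $\|\Lambda_{k+1}-\Lambda_k\|=O(\rho^k)$, and $\Lambda_k$ converges exponentially to a limit that is independent of $V_0$. For $k>q$ the matrix $Y_k$ stays in the compact set $((1-\tau)\theta+\varepsilon)I\le Y\le\sigma^{-1}I$, on which $\psi$ is continuous and positive definite. So the limit is positive definite. Since $V_k$, $G_k$ and $P_{k+1}$ are smooth functions of $\Lambda_k>0$, the filter converges.

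In case (ii) take $M_k=M$. In case (i) let $V_k^0$ be the classical trajectory and take $M_k=(V_k^0)^{-1}+\theta I$. Then $M_{k+1}=R(M_k-\theta I)$, so \eqref{eq:lmi} follows from \eqref{eq:var}, and we can choose $\varepsilon=\tau\theta$.
\end{proof}

In the opposite direction, the gain over the classical filter is limited on every model.

\begin{theorem}\label{thm:nec}
Let $(A,B)$ be reachable, $0\le\tau<1$ and $\theta>\theta_0/(1-\tau)$. Then the filter \eqref{eq:filter} breaks down from every $V_0>0$.
\end{theorem}
\begin{proof}
Suppose that some trajectory does not break down, and put $\phi=(1-\tau)\theta$. By \eqref{eq:var} and \eqref{eq:Phibd}, the pairs $(Y_k,Y_{k+1})$ satisfy \eqref{eq:lmi} at level $\phi$. Moreover, $\phi I<Y_k\le\sigma^{-1}I$ for $k>q$. Any limit point $M$ of the Ces\`aro means of $(Y_k)$ is therefore a solution at level $\phi$ with $M\ge\phi I$. It qualifies in the definition of $\theta_0$ at every level below $\phi$. Hence $\phi\le\theta_0$, a contradiction.
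\end{proof}

\section{Convergence analysis for arbitrary initial covariances}\label{sec:glob}
In this section $(A,C)$ is observable. Let $\theta_g$ be the supremum of those $\phi$ for which, for some $N$, the quadratic form
\begin{equation}\label{eq:J}
\sum_{j=0}^{N-1}\big[x_j^T(S-\phi I)x_j+\|w_j\|^2\big],\qquad x_{j+1}=Ax_j+Bw_j,
\end{equation}
is positive definite in $(x_0,w_0,\dots,w_{N-1})$. Observability gives $\theta_g>0$.

The constants $\phi_N$ of \cite[Prop.~3.1]{Z} satisfy $\phi_N<\theta_g$. Indeed, the matrices denoted there by $\mathcal Q_{\phi I}^{-1}$ and $\Omega_{\phi I}$ are the $w$-block of \eqref{eq:J} and its Schur complement. Both are positive definite at $\phi=\phi_N$, and this is an open condition.

The following lemma shows that below $\theta_g$ every trajectory enters one of our cones.

\begin{lemma}\label{lem:entry}
Let $0<\phi<\theta_g$. There is a solution $M>0$ at level $\phi$ with the following property. If $Y_{k+1}=R(Y_k-\Phi_k)$, $0\le\Phi_k\le\phi I$ and $\Phi_k<Y_k\le\sigma^{-1}I$ for all $k>q$, then $Y_k>M$ for all large $k$. If in addition $\phi<\theta_\tau$, we can take $M>(1-\tau)\phi I$.
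\end{lemma}
\begin{proof}
Choose $\phi'\in(\phi,\theta_g)$, with $\phi'<\theta_\tau$ if $\phi<\theta_\tau$. Write $\ell_j=x_j^T(S-\phi'I)x_j+\|w_j\|^2$. There are $N$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:coer}
\sum\ell_j\ge\varepsilon\sum\big(\|x_j\|^2+\|w_j\|^2\big)
\end{equation}
along any trajectory whose length is a multiple of $N$.

Define the required supply \cite{Willems}
\[
\xi^TM'\xi=\inf\Big\{\sum_{j=-T}^{-1}\ell_j:\ T\ge n,\ x_{-T}=0,\ x_0=\xi\Big\}.
\]
Such trajectories can be padded with zeros, so \eqref{eq:coer} applies to them. For each $T$ the minimum is thus a quadratic form in $\xi$, nonincreasing in $T$ and at least $\varepsilon\|[A\;B]\|^{-2}\|\xi\|^2$. Hence $M'>0$ is well defined. Appending one step shows that $M'$ is a solution at level $\phi'$. Summing \eqref{eq:lmi} along trajectories shows that $M'$ dominates every other solution at this level. In particular, $M'>(1-\tau)\phi'I$ if $\phi'<\theta_\tau$. Since $S\ge0$, the matrix $M=(\phi/\phi')M'$ is a solution at level $\phi$.

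Let $k>q+JN$ and let $x_k$ be a unit vector. Follow the minimizers in \eqref{eq:var} backwards for $JN$ steps. At each step $x_{j+1}^TY_{j+1}x_{j+1}\ge x_j^TY_jx_j+\ell_j$. Thus the sum of all these $\ell_j$ is at most $\sigma^{-1}$, and by \eqref{eq:coer} some index $i$ has $\|x_i\|^2\le(\sigma\varepsilon JN)^{-1}$. It follows that
\[
x_k^TY_kx_k\ge\sum_{j=i}^{k-1}\ell_j\ge x_k^TM'x_k-x_i^TM'x_i\ge x_k^TM'x_k-\frac{\|M'\|}{\sigma\varepsilon JN}.
\]
For large $J$ this gives $Y_k>M$.
\end{proof}

A solution $M>0$ remains a solution at lower levels, so the lemma also shows that $\theta_\tau\ge\theta_0>0$ for observable models.

\subsection{The case $\tau=1$}
Here $\Phi(Y)=f(P)$ with $f(p)=(1-e^{-\theta p})/p$. It was observed in \cite[Lemma~4.2]{Z} that $P\ge\sigma I$ implies $\Phi\le f(\sigma)I$. The smaller gap $f(\sigma)I-\Phi$ still controls the feedback.

\begin{lemma}\label{lem:ref}
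Let $\tau=1$, $0<Y\le\sigma^{-1}I$ and $\pm H\le\Delta\le Y$. Then $\pm\delta\psi(Y;H)\le\Delta+f(\sigma)I-\Phi(Y)$.
\end{lemma}
\begin{proof}
By scaling we may take $\sigma=1$, so that $P=Y^{-1}\ge I$. Let $\mu$ be the measure $e^{-s-t}ds\,dt$ on $\{s,t\ge0,\ s+t\le\theta\}$, and let $\mu_0<1$ be its mass. For a real number $\alpha$ and a real function $\zeta_s$,
\begin{equation}\label{eq:scal}
\Big|\alpha^2-\int(\alpha+\zeta_s)(\alpha+\zeta_t)\,d\mu\Big|\le\alpha^2+\frac{1}{1-\mu_0/2}\int\zeta_s^2\,d\mu.
\end{equation}
To see this, put $z=\int\zeta_s^2d\mu$. The integral on the left is at least $-\frac14\int(\zeta_s-\zeta_t)^2d\mu\ge-z$. It is at most $(\sqrt{\mu_0}\,|\alpha|+\sqrt z)^2\le2\alpha^2+z/(1-\mu_0/2)$.

Let $W_s=Pe^{-s(P-I)}-I$. By \eqref{eq:Phi} and Duhamel's formula,
\[
\delta\psi(Y;H)=H-\int(I+W_s)H(I+W_t)\,d\mu.
\]
Write $H=\frac12(\Delta+H)-\frac12(\Delta-H)$ and expand both positive semidefinite parts into terms $bb^T$. For a vector $a$, apply \eqref{eq:scal} with $\alpha=b^Ta$ and $\zeta_s=b^TW_sa$, and sum. Since $\Delta\le P^{-1}$, we get
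\[
\pm\delta\psi(Y;H)\le\Delta+\frac{P^{-1}m(P)}{1-\mu_0/2},\qquad m(p)=\int\big(pe^{-s(p-1)}-1\big)^2d\mu.
\]
It remains to prove that $m(p)\le(1-\mu_0/2)\,p\,(f(1)-f(p))$ for $p>1$. We have
\[
m(p)=\int_0^\theta e^{-t}\chi(\theta-t)\,dt,\qquad\chi(t)=\int_0^te^{-2ps}u(s)^2ds,\qquad u(s)=pe^{s/2}-e^{(p-1/2)s}.
\]
Consider $\frac{p-1}2(1-e^{-2pt})-\chi(t)$. It vanishes at $0$ and tends to $\frac{p-1}{2}-\frac{(p-1)^2}{2p-1}>0$ at infinity. Its derivative is $e^{-2pt}[p(p-1)-u(t)^2]$, which is first positive and then negative, because $u$ decreases from $p-1$ to $-\infty$. So the function is nonnegative. In terms of $v(t)=1-e^{-pt}$, this says $\chi\le(p-1)(v-v^2/2)$.

Put $J=\int_0^\theta e^{-t}v(\theta-t)dt$. Since $v(t)\ge1-e^{-t}$, we have $J\ge\mu_0$. By the Cauchy--Schwarz inequality, $\int_0^\theta e^{-t}v(\theta-t)^2dt\ge J^2$. Hence $m(p)\le(p-1)J(1-\mu_0/2)$. Direct integration gives $(p-1)J=p(f(1)-f(p))$, as required.
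\end{proof}

\begin{theorem}\label{thm:glob}
Let the model be reachable and observable, $\tau=1$, and
\[
\frac{1-e^{-\theta\sigma}}{\sigma}<\theta_g,
\]
which holds in particular for $\theta\le\theta_g$. Then the filter converges from every $V_0>0$ to the same limit, and $A-GC$ is stable.
\end{theorem}
\begin{proof}
Choose $\phi\in(f(\sigma),\theta_g)$. By Lemma~\ref{lem:ref}, $\psi$ has level $\phi$ and floor $0$. Since $\Phi(Y_k)\le f(\sigma)I$ for $k>q$, Lemma~\ref{lem:entry} shows that every trajectory eventually has $Y_k>M>0$ and $\Lambda_k\in\Dc(M)$. Apply \eqref{eq:forget} to two trajectories, and to a trajectory and its shift. The proof ends as in Theorem~\ref{thm:main}.
\end{proof}

The hypothesis of \cite[Th.~6.1]{Z} is $f(\sigma)\le\phi_N$. As $\phi_N<\theta_g$, that statement is thereby proved. We next remove all upper bounds on $\theta$. Observability implies $A^TA+S>0$, and we put
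\[
K_0=\frac{(1+\|Q\|/\sigma)^2+1/\sigma}{\sigma_n(A^TA+S)}.
\]

\begin{theorem}\label{thm:large}
Let the model be reachable and observable, $\tau=1$ and $\theta>0$. There is a constant $K_1$, independent of $V_0$, such that
\[
V_k\le K_1I\quad(k\ge n),\qquad\|(A-G_{k-1}C)\cdots(A-G_jC)\|^2\le\frac{K_1}\sigma e^{-\theta\sigma(k-j)}\quad(k>j>q).
\]
If moreover $K_0(1+\theta\sigma)e^{-\theta\sigma}<1$, the filter converges from every $V_0>0$ to the same limit.
\end{theorem}
\begin{proof}
For the first bound it suffices, by time invariance, to bound $P_n$ uniformly in $V_0$. Suppose instead that $\xi_n^TY_n\xi_n\to0$ along a sequence of trajectories and unit vectors $\xi_n$.

Assume that $\xi_{j+1}^TY_{j+1}\xi_{j+1}\to0$ with $\|\xi_{j+1}\|=1$, and let $(x,w)$ be the minimizer in \eqref{eq:var}. Then $w\to0$, so $\|x\|$ is bounded away from zero. The vector $\xi_j=x/\|x\|$ satisfies
\[
C\xi_j\to0,\qquad A\xi_j-\xi_{j+1}/\|x\|\to0,\qquad\xi_j^T\Lambda_j\xi_j\to0.
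\]
The scalar function $\psi(y)=ye^{-\theta/y}$ is positive, increasing and convex. For $j\ge1$, Jensen's inequality therefore gives $\xi_j^TY_j\xi_j\to0$, and we can continue down to $j=0$. Along a subsequence we obtain unit vectors with $C\xi_j=0$ and $A\xi_j\in\mathbb R\xi_{j+1}$ for $0\le j<n$. Then $\xi_0$ is unobservable, a contradiction.

The second bound follows from \eqref{eq:lyap}, because $V_k\ge e^{\theta\sigma}P_k\ge\sigma I$ for $k>q$.

Finally, $\psi\circ R$ maps the convex set $\{0<\Lambda\le\bar P_q^{-1}\}$ into itself. On this set $AF=I-QY$ and $F^TSF\le Y\le\sigma^{-1}I$, so $\|F\|^2\le K_0$. In an eigenbasis of $Y$, the variation $\delta\psi(Y;H)$ multiplies the entries of $H$ by divided differences of $\psi$. These are at most $\psi'(1/\sigma)=(1+\theta\sigma)e^{-\theta\sigma}$ in modulus. Under the stated condition, $\psi\circ R$ is thus a strict contraction in the Frobenius norm. The common limit of the trajectories is positive definite by the first bound.
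\end{proof}

\subsection{The filters with fixed tolerance}
The robust Kalman filter with tolerance $c>0$ is \eqref{eq:filter} with $\theta$ replaced at each step by the solution of $\gamma_\tau(P_{k+1},\theta)=c$. Here $\gamma_\tau(P,\theta)=\tr g(\theta P)$, where $g(0)=0$ and
\[
g'(x)=x\big(1-(1-\tau)x\big)^{\frac{2-\tau}{\tau-1}}\quad(\tau<1),\qquad g'(x)=xe^x\quad(\tau=1).
\]
The feedback through $\theta$ can be absorbed by doubling the level.

\begin{theorem}\label{thm:tol}
Let the model be reachable and observable, $0\le\tau\le1$, and let $\bar\theta$ solve $\gamma_\tau(\bar P_q,\bar\theta)=c$. Assume $2\bar\theta<\min\{\theta_\tau,\theta_g\}$, which holds for all sufficiently small $c$. Then the robust Kalman filter converges from every $V_0>0$ to the same limit.
\end{theorem}
\begin{proof}
The solution $\theta=\theta(Y)$ is smooth. For $Y\le\bar P_q^{-1}$, monotonicity of eigenvalues gives $\theta(Y)\le\bar\theta$, and so $\Phi\le\bar\theta I$. Let $Y-\Delta>(1-\tau)\bar\theta I$ and $\pm H\le\Delta$. Then $\pm\delta P\le P$, and the identity $\tr[g'(\theta P)(\delta\theta\,P+\theta\,\delta P)]=0$ gives $|\delta\theta|\le\theta$. By \eqref{eq:Phi}, $0\le\partial_\theta\Phi\le I$. Adding this contribution to the bound of Lemma~\ref{lem:key}, we see that the total variation of $\psi$ satisfies
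\[
\pm\delta\psi(Y;H)\le\Delta+2\bar\theta I-\Phi.
\]
Fix $\phi$ with $2\bar\theta<\phi<\min\{\theta_\tau,\theta_g\}$. The mapping has level $\phi$ and floor $(1-\tau)\bar\theta$. Lemma~\ref{lem:entry} provides $M>(1-\tau)\phi I$, and we conclude as in Theorem~\ref{thm:glob}.
\end{proof}

This range of tolerances is smaller than the one stated in \cite[Th.~4.1]{Z} with the best choice of $\phi_N$. We make no claim about the remaining tolerances.

\section{Examples}\label{sec:ex}
A model is specified by $A,Q,S$, with $B=[Q^{1/2}\;\,0]$, $C=S^{1/2}$ and $D=[0\;\,I]$.

\subsection{The thresholds cannot be enlarged by a constant factor}
Fix $\kappa>1$.

\emph{The threshold $\theta_\tau$.} Let $0<\tau\le1$, $n=1$, $A=a\in(0,1)$, $Q=(1-a)^2$, $S=s\ge0$ and $\theta=\kappa$. By convexity of the square, $M=1/(1-a)>1$ is a solution at level $1$. Thus $\theta_\tau\ge1$ and $\theta\le\kappa\theta_\tau$. Testing \eqref{eq:var} at $\xi=1$ with $x=1$ and with $x=1/a$ gives
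\[
Y_{k+1}\le Y_k-\Phi(Y_k)+1+s,\qquad Y_{k+1}\le(\psi(Y_k)+s)/a^2 .
\]
Choose $y_0$ such that $\Phi(y)\ge(1+\kappa)/2$ for $y\ge y_0$. For $y\le y_0$ we have $\psi(y)\le\lambda y$ with $\lambda=e^{-\kappa/y_0}<1$. Take $a^2>\lambda$.

If $\tau<1$, take $0<s<(\kappa-1)/2$ so small that $\lambda+s/((1-\tau)\kappa)<a^2$. Until breakdown, $Y_k$ decreases by a fixed amount above $y_0$ and by a fixed factor below $y_0$. Hence this observable model breaks down from every $V_0$. If $\tau=1$, take $s=0$. The model is then detectable but not observable, and $P_k\to\infty$ from every $V_0$.

In this family $\theta_g=s$ for $s>0$, so $\theta_\tau$ can exceed every $\phi_N$ of \cite{Z} by an arbitrarily large factor.

\emph{The threshold $\theta_0/(1-\tau)$.} For $\tau<1$, $n=1$, $A=0$ and $Q=1$ we have $\theta_0=1$ and $P_k=1$. The filter converges for all $\theta<1/(1-\tau)$, so the bound in Theorem~\ref{thm:nec} cannot be lowered.

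\emph{The threshold $\theta_g$.} Let $\tau=1$, $\theta=\kappa$, $n=2$, $S=I$, $Q=\varepsilon I$ and $A=a\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then $\theta_g\ge1$, so $\theta\le\kappa\theta_g$. On a diagonal $Y$, the iteration swaps the two entries and applies to each the increasing function $h(y)=[a^2/(\psi(y)+1)+\varepsilon]^{-1}$.

Choose $y_1$ with $\Phi(y_1)>1$, and then $a<1$ with $\psi(y_1)+1<a^2y_1$. Next choose $y_2>y_1$ with $y_2-\kappa>a^2y_2$, and $\varepsilon$ so small that $h(y_2)>y_2$. Both $(0,y_1]$ and $[y_2,\infty)$ are invariant under $h$. A trajectory with one entry in each interval never converges, although the model is reachable and observable.

\subsection{Chaos with two states}
\begin{theorem}\label{thm:chaos}
For every $\tau\in(0,1]$ there are a reachable and observable model with $n=2$, a parameter $\theta>\theta_\tau$ and a number $\bar v>0$ with the following properties. For $V_0=vI$, $0<v\le\bar v$, the filter does not break down and its covariances are bounded. Every positive integer is the least period of $(P_k)_{k\ge1}$ for some such $v$. Moreover, there is an uncountable set of such $v$, any two of which give
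\[
\liminf_{k\to\infty}\|P_k-P_k'\|=0<\limsup_{k\to\infty}\|P_k-P_k'\|.
\]
\end{theorem}
\begin{proof}
Let $\theta=1$ and $\lambda=1.9$, and let $\varepsilon,t>0$ be small. Put $\omega=\frac1{1-\tau}-t^2$ if $\tau<1$, and $\omega=1/t$ if $\tau=1$. Then $d=\omega-\frac12>\frac12$. Define
\[
Q=\begin{bmatrix}\omega&0\\0&\frac12\end{bmatrix},\quad a=\begin{bmatrix}t\\1\end{bmatrix},\quad b=\varepsilon\begin{bmatrix}-\varepsilon t/d\\1\end{bmatrix},\quad A=ab^T,\quad S=sI,\quad s=\frac{\varepsilon^3t^2}{\lambda d^2}.
\]
Since $Q,S>0$, the model is reachable and observable. A solution $M>0$ at level $\phi$ satisfies $(\phi-s)I\le M\le Q^{-1}$, as we see by setting $w=0$ and $x=0$ in \eqref{eq:lmi}. Hence $\theta_\tau\le1/\omega+s<1$ for small $t$.

Because $A$ has rank one,
\[
P_{k+1}=Q+\varepsilon z_{k+1}aa^T,\qquad z_{k+1}=\varepsilon^{-1}b^T(V_k^{-1}+sI)^{-1}b>0 .
\]
So the iteration reduces to a scalar one, $z_{k+1}=h(z_k)$. For $z\in[0,2]$, let $p_1>p_2$ be the eigenvalues of $Q+\varepsilon zaa^T$, with unit eigenvectors $\xi_1=(\cos\alpha,\sin\alpha)^T$ and $\xi_2$. Then $\tan2\alpha=2\varepsilon tz/(d-\varepsilon z(1-t^2))$. For small $\varepsilon$, uniformly in $z$ and in small $t$,
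\[
\tan\alpha=\frac{\varepsilon t}{d}\big(z+O(\varepsilon)\big),\qquad\omega\le p_1\le\omega+\frac{t^2}2,\qquad\frac12\le p_2\le\frac12+2\varepsilon.
\]
In particular $(1-\tau)p_1<1$, so $h$ is defined and continuous on $[0,2]$. Also $b^T\xi_1=(\varepsilon^2t/d)(z-1+O(\varepsilon))$, $b^T\xi_2=O(\varepsilon)$, and $\psi(1/p_2)\ge1/p_2-1$ is bounded away from zero. Therefore
\[
h(z)=\sum_{i=1}^2\frac{(b^T\xi_i)^2}{\varepsilon(\psi(1/p_i)+s)}=\lambda\big(z-1+O(\varepsilon)\big)^2\frac{s}{\psi(1/p_1)+s}+O(\varepsilon).
\]
Now $\psi(1/p_1)\le\psi(1/\omega)$, which is $O(t^{2/(1-\tau)})$ if $\tau<1$ and at most $e^{-1/t}$ if $\tau=1$. As $\tau>0$, in both cases $\psi(1/\omega)/s\to0$ when $t\to0$ with $\varepsilon$ fixed. Choosing first $\varepsilon$ and then $t$, we make $h$ as close as we wish to $\lambda(z-1)^2$, uniformly on $[0,2]$. In particular, $h$ maps $[0,2]$ into $(0,2]$.

The limit mapping has the orbit $1.7\mapsto0.931\mapsto0.009\ldots\mapsto1.865\ldots$ Thus, for a close enough approximation, $h^3(z)>z>h(z)>h^2(z)$ at $z=1.7$. By the theorem of Li and Yorke \cite{LY}, a continuous self-mapping of an interval with such a point has periodic points of all periods. It also has an uncountable set on which the distance between any two orbits has lower limit zero and positive upper limit.

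Finally, $V_0=vI$ gives $z_1=\|b\|^2/(\varepsilon(v^{-1}+s))$. Since $\|b\|^2/(\varepsilon s)>2$, this maps some interval $(0,\bar v]$ bijectively onto $(0,2]$.
\end{proof}

The gain inherits this behavior, because $G_kb=\sqrt s\,\varepsilon z_{k+1}a$. Failure of convergence also occurs on open sets of initial covariances. With $\lambda=1$ in the same construction, $h$ maps each of $[0,0.1]$ and $[0.8,1.01]$ into the other. The filter then oscillates forever from every sufficiently small $V_0$.

\section{Conclusions}\label{sec:end}
For reachable models and $0<\tau\le1$, the $\tau$-risk sensitive filter converges for every $\theta<\theta_\tau$ from the initial covariances described in Theorem~\ref{thm:main}. The reason is a one-step contraction on a cone whose vertex is given by a solution of the $H_\infty$ Riccati inequality. For $\tau<1$, breakdown is certain beyond $\theta_0/(1-\tau)$. For $\tau=1$ and observable models, global convergence can fail only on a bounded interval of parameters above $\theta_g$. We have not given a test that decides convergence for an individual model inside these intermediate ranges, where chaos can occur already with two states.

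\end{document}
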